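# The Effective Number of Parameters of Aggregation Optimization: A Sharp Proxy-Size Threshold for SmartFL

Claude

*Autonomous unpublished manuscript*

## Abstract

SmartFL fits the aggregation weights of $M$ clients to a small proxy set in every round. Each fit has at most $M-1$ free parameters, which suggests that about $M$ proxy samples suffice. We show that the repeated procedure obeys a different count. In Gaussian linear regression it behaves like least squares with $D=\sum_i\sec^2\theta_i$ parameters. Here the $\theta_i$ are the principal angles between the directions in which the clients' optima differ and those in which their updates differ. With many clients and $n$ proxy samples, an interior fixed point is stable for $n>D$ and unstable for $n<D$, even with noiseless labels. Above the threshold, its excess risk at noise level $\sigma$ is asymptotically $\sigma^2D/(n-D)$. The worst case of $D$ is $(M-1)(\kappa+1)^2/(4\kappa)$, where $\kappa$ is the condition number of local training, and this can exceed the model size. Conversely, order $\kappa M$ samples give global linear convergence under arbitrary label poisoning.

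## 1. Introduction

Federated learning (FL) alternates local training with **server-side aggregation**. FedAvg [1] uses fixed weights, so clients with biased or poisoned data bias the model. Xie et al. [2] proposed SmartFL, in which the server selects the convex combination of client models with the smallest loss on a clean proxy set. Their case for the method is a parameter count: fine-tuning on the proxy fits the whole model, whereas aggregation fits one weight per client.

However, their generalization bound concerns one round with fixed client models. The selected model initializes the next round, and the server then consults the same proxy again. The proxy's sampling error therefore sits inside a feedback loop.

*How many parameters does aggregation optimization effectively fit when it is repeated?* We answer this exactly for linear regression. The server judges a change of weights by its effect after one round, but holding that change moves the model in a different direction. Each angle $\theta$ between these two sets of directions costs $\sec^2\theta$ parameters. Our contributions are as follows:

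- We prove a sharp stability threshold at $n=D$ and an exact asymptotic risk formula, for arbitrary client geometry.
- We prove global linear convergence at a proxy size that matches the worst-case threshold up to a universal constant for large $M$.
- We give instances where FedAvg and fitting the proxy alone both recover the true model, while SmartFL is unstable there. We also quantify how local training substitutes for proxy data.

## 2. Related Work

### 2.1 Federated Learning with Proxy Data

Zeno [3] and FLTrust [4] score updates on trusted data, and FedLAW [5] learns aggregation weights from it. The convergence bound for SmartFL [2] assumes that the proxy and population losses are uniformly close on each round's hull. MeritFed [6] uses the same rule with one local step. Its guarantee assumes that each weight problem is solved to a given accuracy for the population loss. Both bounds have an error floor set by the assumed accuracy. Neither determines the proxy size at which the iteration becomes stable. Our convergence result needs neither assumption and has no floor when the labels are noiseless.

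### 2.2 Greedy Data Reweighting

Ivanova and Ablin [7] show that warm-started bilevel reweighting favors sparse weights, and they observe oscillating trajectories. Das et al. [8] show that one-step lookahead can fail from a distant initialization, and they optimize the lookahead horizon. Both treat the validation loss as given. The failure studied here is caused by sampling and occurs arbitrarily close to the optimum. Appendix A credits the probabilistic ideas we use.

## 3. Background

**Data.** Features have law $N(0,H)$ on $\mathbb R^d$, with $H\succ0$. The server holds $n$ independent samples $(X,y)$ with $y=Xw^*+\sigma\xi$, where $\xi\sim N(0,I_n)$ is independent of $X$.

Client $m$ trains on its population squared loss, under an arbitrary square-integrable labeling rule fixed independently of the proxy. Up to a constant, this loss is $\frac12(w-a_m)^\top H(w-a_m)$ for some $a_m$. This covers both heterogeneous and poisoned labels. Section 5.1 also treats unequal feature distributions.

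**Local training.** Starting from $w$, a client takes $K$ gradient steps of size $0<\eta\le1/\lambda_{\max}(H)$ and returns
$$(I-B)w+Ba_m,\qquad B=I-(I-\eta H)^K.$$
Thus $0\prec B\preceq I$. Put $b=\lambda_{\min}(B)$ and $\kappa=\lambda_{\max}(B)/b$.

We work in the coordinates $H^{1/2}(w-w^*)$. This leaves $B$ unchanged, makes $X$ standard Gaussian and puts $w^*$ at $0$. The excess prediction risk is then $\|w\|^2$.

**Assumption 1.** The hull $P=\operatorname{conv}\{a_1,\dots,a_M\}$ contains $w^*$.

This holds whenever some mixture of the honest clients has optimum $w^*$, however many other clients are poisoned.

**SmartFL.** With full participation and exact optimization of the weights, the iteration is
$$w^{t+1}=(I-B)w^t+Ba^t,\qquad a^t=\arg\min_{a\in P}\big\|X\big((I-B)w^t+Ba\big)-y\big\|^2.\tag{1}$$
Let $V=\operatorname{span}P$, $U=BV$ and $k=\dim V\le M-1$. We assume $n\ge k\ge1$, so $a^t$ is almost surely unique.

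The *affine rule* replaces $P$ by $V$ in (1), which amounts to allowing negative weights. The two rules agree whenever $a^t$ lies in the relative interior of $P$.

## 4. The Effective Number of Parameters

### 4.1 Formulation

**Fixed points.** A fixed point $\bar w$ of the affine rule satisfies
$$\bar w\in V,\qquad X\bar w-y\perp XU.$$
Least squares over $V$ would make the residual orthogonal to $XV$ instead. So $\bar w$ is an instrumental-variables estimator whose instruments are the differences between client updates.

**Definition 1.** Let $\theta_1,\dots,\theta_k$ be the principal angles between $V$ and $U$. The *effective number of parameters* is
$$D=\sum_{i=1}^k\sec^2\theta_i .$$

**Range of $D$.** Kantorovich's inequality states that $\langle v,Bv\rangle\ge\frac{2\sqrt\kappa}{\kappa+1}\|v\|\|Bv\|$. Since $Bv\in U$ for every $v\in V$, it gives
$$k\le D\le k\,\frac{(\kappa+1)^2}{4\kappa}.\tag{2}$$
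The lower bound is attained exactly when $BV=V$. Section 5.1 attains the upper bound.

### 4.2 Theoretical Analysis

Proofs are in Appendix B.

**Property 1 (Sharp threshold and exact risk).** Fix $\varepsilon,b_0\in(0,1)$. Consider any sequence of instances with $k\to\infty$ and $b\ge b_0$, with no restriction on $d$. The affine rule almost surely has a unique fixed point $\bar w$.

**(a)** Suppose $n\ge(1+\varepsilon)D$. With probability tending to one, the affine rule converges linearly to $\bar w$ from every initialization. Moreover,
$$\|\bar w\|^2=(1+o_{\mathbb P}(1))\,\frac{\sigma^2D}{n-D}.$$

**(b)** Suppose $(1+\varepsilon)k\le n\le(1-\varepsilon)D$. With probability tending to one, the affine rule diverges exponentially from Lebesgue-almost every initialization.

**(c)** Suppose $\bar w\in P$ is at distance $r>0$ from the relative boundary of $P$. Then $\bar w$ is a fixed point of SmartFL. On the event in (a), it is locally attracting. On the event in (b), SmartFL satisfies
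$$\sup_t\|w^t-\bar w\|\ge br/2$$
for almost every $w^0$, however close to $\bar w$.

*Remark.* Least squares with $k$ Gaussian regressors has expected excess risk $\sigma^2k/(n-k-1)$. Part (a) is asymptotically this formula with $D$ in place of $k$.

When $\sigma=0$ we have $\bar w=w^*$, so (c) applies whenever $w^*$ is in the relative interior of $P$. Below the threshold, SmartFL then moves away from a model with zero proxy loss and zero excess risk.

**Property 2 (Global convergence).** There is a universal constant $C$ with the following property. Let $\delta\in(0,1)$ and
$$n\ge C\kappa\Big(k+\log\frac2{b\delta}\Big).$$
With probability at least $1-\delta$ over $X$, SmartFL has a unique fixed point $\hat w$ for every $y$, and for every $w^0$,
$$\|w^t-\hat w\|\le C'(1-b/2)^t\|w^0-\hat w\|,\qquad \mathbb E_\xi\|\hat w\|^2\le\frac{8\kappa\sigma^2k}{n}.$$
Here $C'$ depends only on $\|X\|^2/n$ and $b$.

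*Remark.* Property 2 allows $\hat w$ to lie on the boundary of $P$, as happens when poisoned clients are discarded. FedAvg on the correct honest mixture contracts at rate $1-b$, so not knowing that mixture costs only a constant factor in the exponent. Property 1 and Section 5.1 show that the factor $\kappa k$ in the sample size cannot be improved.

## 5. Examples

### 5.1 Non-IID Data

**More samples than the full model needs.** Take $d=2k$, $K=\eta=1$, $\sigma=0$, and
$$B=H=\operatorname{diag}(I_k,\kappa^{-1}I_k),\qquad V=\operatorname{span}\{e_i+\sqrt\kappa\,e_{k+i}:i\le k\}.$$
Every principal angle has cosine $2\sqrt\kappa/(\kappa+1)$, so the upper bound in (2) is attained. Let $k+1$ equally weighted clients have optima forming a simplex in $V$ with centroid $w^*$.

FedAvg converges to $w^*$, and least squares on $2k$ proxy samples alone recovers $w^*$ exactly. For $\kappa=100$, however, $D>25.5k$. For large $k$, SmartFL is therefore unstable at $w^*$ with high probability even when $n=25k$, which is more than twelve times the model size.

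**Effect of model size.** Large $D$ does not require a specially chosen $V$. Let $V$ be the column span of a standard Gaussian $d\times k$ matrix $Z$. The matrix formula for principal angles gives
$$D=\operatorname{tr}\big[(Z^\top BZ)^{-1}Z^\top Z\,(Z^\top BZ)^{-1}Z^\top B^2Z\big].$$
Suppose $k\to\infty$ and $k=o(\operatorname{tr}B/\|B\|)$. Gaussian concentration and a net argument show that $Z^\top Z/d$ and $Z^\top BZ/\operatorname{tr}B$ are $I+o_{\mathbb P}(1)$ in operator norm. Chebyshev's inequality gives $\operatorname{tr}(Z^\top B^2Z)=(1+o_{\mathbb P}(1))k\operatorname{tr}B^2$. Hence
$$D=(1+o_{\mathbb P}(1))\,kd\,\frac{\operatorname{tr}B^2}{(\operatorname{tr}B)^2}.$$
If $B$ has $d_0\gg k$ eigenvalues equal to $1$ and the rest equal to $d_0/d$, the leading term is at least $kd/(4d_0)$. It grows linearly with the model size.

**Effect of local steps.** Let $\kappa_H$ be the condition number of $H$, and take $\eta=1/\lambda_{\max}(H)$. Then
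$$\kappa=\frac1{1-(1-1/\kappa_H)^K}\asymp1+\frac{\kappa_H}K.$$
For fixed $\kappa_H,K$ and large $M$, the worst-case proxy requirement is therefore of order $M(1+\kappa_H/K)$. It falls like $1/K$ until $K$ reaches order $\kappa_H$.

**Unequal feature distributions.** Take $K=1$ and $\sigma=0$, and allow arbitrary $C^2$ client losses. Suppose their gradients at $w^*$ are affinely independent. Suppose also that some mixture $\alpha$ with positive weights has gradient zero and Hessian $H$ at $w^*$, in the original coordinates.

Let $T_m$ be the client update maps and $T_\alpha=\sum_m\alpha_mT_m$. The best affine combination is $\Pi(w)T_\alpha(w)$, where
$$\Pi(w)=I-N(w)(XN(w))^+X$$
and $N(w)$ has columns $T_m(w)-T_1(w)$ for $m\ge2$. Its weights are continuous and equal $\alpha$ at $0$, so it is the SmartFL update near $0$.

Since $T_\alpha(0)=0$, this $C^1$ map has derivative $\Pi(0)(I-B)$ at $0$. That is the linear part of the affine rule with $U=\operatorname{range}N(0)$ and $V=B^{-1}U$. By linearization, with probability tending to one, $w^*$ is attracting in regime (a) and Lyapunov unstable in regime (b).

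### 5.2 Poisoning Attacks

**An honest majority does not help.** Regard the $k+1$ clients of the first example as label poisoners, and add any number of honest clients with $a_m=w^*$. The hull $P$ is unchanged, and so is the instability.

**Capture by one poisoned client.** Let $M=2$, $a_1=w^*$, $a_2=v$ and $\sigma=0$. At $w=v+e$, giving weight $p$ to the honest client yields proxy loss
$$\|X(v+(I-B)e-pBv)\|^2.$$
If $\langle Xv,XBv\rangle<0$, this convex function has positive derivative at $p=0$ for all $e$ in some ball about zero. The server then chooses $p=0$, and the new offset $(I-B)e$ stays in the ball. From this open set, SmartFL rejects the honest client forever and converges to the poisoned model.

The inner product is distributed as a positive multiple of $\cos\theta_1\,\chi_n^2+\sin\theta_1\,\chi_n\zeta$, with $\zeta$ an independent standard normal. It is therefore negative with probability $\mathbb P(t_n>\sqrt n\cot\theta_1)$, where $t_n$ has Student's distribution. In the worst case, $\cot\theta_1=2\sqrt\kappa/(\kappa-1)$. For $\kappa=1000$ and the default $n=128$ of [2], the probability is about $0.24$. Comparing the two fully trained models would identify the honest one from a single sample.

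## 6. Conclusion and Discussions

In linear regression, repeated aggregation optimization has the stability threshold and the risk of a model with $D$ parameters. The number of clients gives the right order only when local training is well conditioned or roughly preserves the directions in which clients differ.

Our results assume Gaussian features and exact local gradients, and they do not cover arbitrary model poisoning. Below the threshold, we prove that the constrained iteration leaves a neighborhood of its fixed point, but we do not determine its later behavior. The sharp constant for global convergence also remains open.

# Supplementary Material

## A. Additional Related Work

Variance inflation from poorly aligned instruments is classical [9]. See [10] for a treatment through canonical correlations. Ahmadian et al. [11] derived a Frobenius-norm criterion for the spectral boundary of structured random matrices by diagrammatic methods. Rigorous results for additive deformations of i.i.d. matrices appear in [12]. We prove a criterion of this kind directly for the rectangular, possibly degenerate matrices arising from (1).

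Lemma 2 uses Bolthausen's conditioning technique [13]. Lemma 3 combines orthogonality of minors, as used in [14], with the regularization strategy for determinants used in [15]. The proof of Property 2 is a passivity argument in the sense of [16].

## B. Proofs

We use three standard Gaussian facts.

- **(G1)** If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2L^2/2}$ for all real $\lambda$.
- **(G2)** For $n\ge k$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Its expected norm is at most $\sqrt n+\sqrt k$ [17].
- **(G3)** If $\omega$ is a nonnegative polynomial of degree at most two in standard Gaussians and $\mathbb E\omega=1$, then $\mathbb P(\omega\le t)\le C\sqrt t$ with $C$ universal [18]. In particular, $\mathbb E\omega^{-1/3}$ is bounded by a universal constant.

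### B.1 Proof of Property 1

Positive constants $c,C,\beta$ may depend on $\varepsilon$, $b_0$ and any fixed tolerance. Throughout, $k$ is sufficiently large.

**Reduction to a random matrix.** Choose orthonormal coordinates adapted to $U\oplus U^\perp$. Write $w=(w_1,w_2)$ and $X=[X_1\ X_2]$, and split $B$ into blocks accordingly. Put
$$A=I-B_{22},\qquad S=(X_1^\top X_1)^{-1/2},\qquad G=SX_1^\top X_2,\qquad g=SX_1^\top\xi.$$
The matrix $A$ is symmetric with spectrum in $[0,1-b]$. The rows of $SX_1^\top$ are orthonormal, so given $X_1$, the arrays $G$ and $g$ are independent and standard Gaussian.

The affine rule optimizes the first block freely, so it reads
$$w_2^{t+1}=Aw_2^t-B_{21}w_1^t,\qquad w_1^{t+1}=S(\sigma g-Gw_2^{t+1}).$$
Its linear part is the composition of $w\mapsto Aw_2-B_{21}w_1$ with $u\mapsto(-SGu,u)$. Reversing the order preserves nonzero eigenvalues and gives
$$J=A+B_{21}SG.$$
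For complex $|z|\le1$, define $F(z)=z(I-zA)^{-1}B_{21}S$. Then
$$\det(I-zJ)=\det(I-zA)\,\det(I_k-GF(z)).\tag{3}$$
The fixed points are exactly the vectors
$$\bar w=(Sx,-F(1)x)\quad\text{with}\quad x=\sigma g+GF(1)x.\tag{4}$$
There is almost surely exactly one, because $\det(I-GF(1))$ is a nonzero polynomial in $G$.

The space $V=B^{-1}U$ is the graph of $-B_{22}^{-1}B_{21}$. The singular values of this map are the $\tan\theta_i$, so its squared Frobenius norm is $D-k$.

In any fixed orthonormal basis, each diagonal entry of $S^2$ has law $1/\chi^2_{n-k+1}$. After multiplication by $n-k$, this tends to $1$ in $L^1$. Diagonalizing a deterministic $N\succeq0$ therefore gives $\operatorname{tr}(NS^2)=(1+o_{\mathbb P}(1))\operatorname{tr}N/(n-k)$. In particular,
$$\|S\|_F^2=(1+o_{\mathbb P}(1))\frac{k}{n-k},\qquad s:=\|F(1)\|_F^2=(1+o_{\mathbb P}(1))\frac{D-k}{n-k}.\tag{5}$$

We now condition on $X_1$. By (G2) and (5), after discarding an event of vanishing probability, we may assume the following:

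- The singular values of $\sqrt nS$ lie in $[c,C]$, and hence $\|F(z)\|\le\beta/\sqrt n\le\beta/\sqrt k$.
- In regime (a), $s\le1-c$. In regime (b), $s\ge1+c$.

Each eigenvalue $\lambda$ of $A$ satisfies $1-\lambda\le|1-z\lambda|\le(1-\lambda)(1+|1-z|/b)$. Diagonalizing $A$ gives
$$\|F(z)\|_F^2\le s\quad(|z|\le1),\qquad \|F(z)\|_F^2\ge\frac{s}{(1+|1-z|/b)^2}\quad(|z|=1).\tag{6}$$

Let $\ell=\lceil\sqrt k\rceil$. The next two lemmas control $\ell$ successive multiplications by $G$.

**Lemma 1.** Let $\Gamma$ be a $k\times(2\ell+1)$ standard Gaussian matrix. Let $W$ be a deterministic complex matrix with $k$ columns and $\|W\|\le C/\sqrt k$. For fixed $\gamma>0$, with probability at least $1-e^{-ck}$,
$$\big|\|W\Gamma u\|-\|W\|_F\|u\|\big|\le\gamma\|u\|\qquad\text{for all }u\in\mathbb C^{2\ell+1}.$$

*Proof.* For a fixed unit vector $u$, the function $\|W\Gamma u\|$ is $C/\sqrt k$-Lipschitz in $\Gamma$ and has second moment $\|W\|_F^2$. By (G1), it is within $\gamma/2$ of $\|W\|_F$ except with probability $e^{-ck}$.

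Take a union bound over a net of the unit sphere with sufficiently small constant mesh. Such a net has $e^{O(\ell)}$ points. The bound on the net implies $\|W\Gamma\|\le2(C+\gamma)$, which extends the estimate to the whole sphere. ∎

**Lemma 2.** Let $F$ and $x_0$ be deterministic and complex, and let $x_{j+1}=\sigma g+GFx_j$. There are a $k\times(2\ell+1)$ standard Gaussian matrix $\Gamma$ and random vectors $u_j$ such that
$$x_{j+1}=\Gamma u_j,\qquad\|u_j\|^2=\sigma^2+\|Fx_j\|^2\qquad(0\le j<\ell).$$

*Proof.* Append zero rows to $F$ and independent columns to $G$, so that $G$ has at least $2\ell$ columns. First reveal $g$.

At step $j$, the vector $x_j$ is determined by what has been revealed. Extend the real orthonormal family $q_1,\dots,q_{2j}$ by two vectors, using a fixed measurable rule, so that its span contains the real and imaginary parts of $Fx_j$. Then reveal $Gq_{2j+1}$ and $Gq_{2j+2}$.

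Given the past, $G$ remains standard Gaussian on the orthogonal complement of the earlier $q_i$. Thus $\Gamma=[g,Gq_1,\dots,Gq_{2\ell}]$ is standard Gaussian. Let $u_j$ consist of $\sigma$ followed by the coordinates of $Fx_j$ in this family. ∎

**Stability in regime (a).** Fix $|z|\le1$, and fix $\gamma$ so that $\sqrt s+\gamma$ is bounded away from $1$ from below. Apply Lemma 2 with $F=F(z)$, $\sigma=0$ and $x_0=e_i$. Apply Lemma 1 with $W=F$ and with $W=I/\sqrt k$. By (6),
$$\|Fx_{j+1}\|\le(\sqrt s+\gamma)\|Fx_j\|,\qquad\|x_\ell\|\le2\sqrt k\,\|Fx_{\ell-1}\|.$$
Also $\|Fx_0\|\le1$. A union bound over $i$ shows that, except with probability $2ke^{-ck}$,
$$\|(GF(z))^\ell\|\le2k(\sqrt s+\gamma)^{\ell-1}=o(1).\tag{7}$$

To make this uniform in $z$, expand $GF(z)=\sum_{j\ge0}z^{j+1}GA^jB_{21}S$. The matrix $A^jB_{21}S$ has rank at most $k$, so (G2) gives $\mathbb E\|GA^jB_{21}S\|\le C(1-b)^j$. By Markov's inequality, with probability tending to one,
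$$\sum_j(j+1)\|GA^jB_{21}S\|\le k.$$
On this event, $(GF(z))^\ell$ is $\ell k^\ell$-Lipschitz on the closed unit disc.

A net of the disc with mesh $1/(2\ell k^\ell)$ has $e^{o(k)}$ points. Applying (7) on this net gives $\|(GF(z))^\ell\|<1$ throughout the disc, with probability tending to one. Then $I-GF(z)$ is invertible there, and (3) shows that $J$ has spectral radius less than one.

**Risk in regime (a).** The case $\sigma=0$ is immediate, so assume $\sigma>0$. Put
$$F=F(1),\qquad W=\sqrt{n/k}\begin{bmatrix}S\\F\end{bmatrix}.$$
All $k$ singular values of $W$ are of order $k^{-1/2}$. Apply Lemma 2 with $x_0=0$, and Lemma 1 to both $F$ and $W$. For small fixed $\gamma$,
$$\|u_0\|^2=\sigma^2,\qquad\|u_{j+1}\|^2=\sigma^2+s_j\|u_j\|^2,\qquad|s_j-s|\le3\gamma.$$
Comparison with geometric series gives
$$\|Wx_\ell\|^2=(1+O(\gamma)+o(1))\,\|W\|_F^2\,\frac{\sigma^2}{1-s}.$$
The solution $x$ of (4) satisfies $x-x_\ell=(GF)^\ell x$. By (7) and the bounded condition number of $W$, we have $\|W(x-x_\ell)\|=o(\|Wx\|)$. Since $\gamma$ is arbitrary, (4) and (5) yield
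$$\|\bar w\|^2=(1+o_{\mathbb P}(1))\,\sigma^2\frac{\|S\|_F^2+s}{1-s}=(1+o_{\mathbb P}(1))\frac{\sigma^2D}{n-D}.$$

For regime (b), we need the determinant in (3) to be about as large as its second moment suggests.

**Lemma 3.** Let $F$ be deterministic and complex, with $\|F\|\le\beta/\sqrt k$. Put $Y=I_k-GF$ and $\varphi=\frac12\log\mathbb E|\det Y|^2$. Then
$$e^{2\varphi}=\sum_{j=0}^kj!\,\mathrm e_j(F^*F),\qquad\mathbb E\big|\log|\det Y|-\varphi\big|\le Ck^{4/5},$$
where $\mathrm e_j$ is the $j$th elementary symmetric polynomial of the eigenvalues.

*Proof.* By Cauchy–Binet,
$$\det Y=\sum_{|\mathcal I|=|\mathcal J|}(-1)^{|\mathcal I|}\det G_{\mathcal I\mathcal J}\det F_{\mathcal J\mathcal I}.$$
Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. This proves the identity.

For the estimate, set $\Lambda_h=\frac12\log\det(Y^*Y+h^2I)$ for $0\le h\le1$. For $h>0$, the function $\frac12\log(t^2+h^2)$ is $1/(2h)$-Lipschitz in $t$. The vector of singular values is $1$-Lipschitz in Frobenius norm. Hence $\Lambda_h$ is $\beta/(2h)$-Lipschitz in $G$. Since $\Lambda_0\le\Lambda_h$, (G1) gives
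$$\varphi\le\mathbb E\Lambda_h+\frac{\beta^2}{4h^2}.\tag{8}$$

It remains to compare $\Lambda_h$ with $\Lambda_0$. Restrict $G$ to the span of the real and imaginary parts of the columns of $F$. We may thus assume that $G$ has at most $2k$ columns, so $\mathbb E\|G\|^8\le Ck^4$.

Put $Q=(Y^*Y+h^2I)^{-1}$ and $\tau=\operatorname{tr}(FQF^*)$. From $v=Yv+GFv$ we get $I\preceq2Y^*Y+2\|G\|^2F^*F$. Together with the bound on $\|F\|$, this gives
$$\operatorname{tr}Q\le2k+2\|G\|^2\tau,\qquad\tau\le\beta^2\operatorname{tr}Q/k.\tag{9}$$

Let $Y_i$ be row $i$ of $Y$, and define
$$Q_i=(Y^*Y-Y_i^*Y_i+h^2I)^{-1}\succeq Q,\qquad N_i=Y_iQ_iY_i^*.$$
The Sherman–Morrison formula gives
$$h^2\operatorname{tr}Q=k-\sum_iY_iQY_i^*=\sum_i\frac1{1+N_i}.$$
Given the other rows, $N_i$ is a nonnegative quadratic polynomial in row $i$ of $G$. Its conditional mean is $(Q_i)_{ii}+\operatorname{tr}(FQ_iF^*)>\tau$. Let $\omega_i$ be $N_i$ divided by this mean, so that $N_i\ge\omega_i\tau$. Using $(1+t)^{-1}\le t^{-1/3}$ and (9),
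$$h^2\tau^{4/3}\le\frac{\beta^2}k\sum_i\frac{\tau^{1/3}}{1+N_i}\le\frac{\beta^2}k\sum_i\omega_i^{-1/3}.$$
By (G3), $\mathbb E\tau^{4/3}\le Ch^{-2}$. Hölder's inequality in (9) then gives $\mathbb E\operatorname{tr}Q\le Ckh^{-3/2}$.

Since $\partial_h\Lambda_h=h\operatorname{tr}Q$, integration yields $\mathbb E(\Lambda_h-\Lambda_0)\le Ck\sqrt h$. Taking $h=k^{-2/5}$ in (8) gives $\mathbb E\Lambda_0\ge\varphi-Ck^{4/5}$. Finally,
$$\mathbb E(\Lambda_0-\varphi)_+\le\tfrac12\mathbb Ee^{2(\Lambda_0-\varphi)}=\tfrac12,$$
and the identity $|t|=2t_+-t$ completes the proof. ∎

**Instability in regime (b).** Write $\varphi(z)$ for the value of $\varphi$ at $F=F(z)$. The term $j=0$ in Lemma 3 shows that $\varphi(z)\ge0$.

By (6), there is a constant $c_1>0$ such that $\|F(z)\|_F^2\ge1+2c_1$ on an arc of the unit circle of length at least $c_1$. The quantity $j!\,\mathrm e_j$ sums products of eigenvalues over ordered tuples of distinct indices, and every eigenvalue of $F^*F$ is at most $\beta^2/k$. On the arc, with $j=\lfloor c_1k/\beta^2\rfloor$, we therefore have
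$$j!\,\mathrm e_j(F^*F)\ge\big(\|F\|_F^2-j\beta^2/k\big)^j\ge(1+c_1)^j.$$
So the average of $\varphi$ over the circle is at least $ck$.

Apply Jensen's formula to (3), noting that $\det(I-zA)$ has no zeros in the disc. Lemma 3, Fubini's theorem and Markov's inequality give
$$\sum_{\lambda\in\operatorname{spec}J}\log^+|\lambda|=\frac1{2\pi}\int_0^{2\pi}\log\big|\det(I-GF(e^{it}))\big|\,dt\ \ge\ ck-O_{\mathbb P}(k^{4/5}).$$
With probability tending to one, the linear part of the affine rule thus has an eigenvalue $\lambda$ with $|\lambda|>1$. A corresponding left eigenvector $\psi$ satisfies $\psi(w^t-\bar w)=\lambda^t\psi(w^0-\bar w)$. This gives exponential divergence for every $w^0$ outside a proper affine subspace.

**The constrained iteration.** The affine rule's choice $a^t$ is an affine function of $w^t$ and equals $\bar w$ at $w^t=\bar w$. On the event in (a), an affine orbit that starts close enough to $\bar w$ therefore keeps $a^t\in P$ forever. It is then also the SmartFL orbit.

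On the event in (b), suppose a SmartFL orbit has $\sup_t\|w^t-\bar w\|<br/2$. The identity
$$B(a^t-\bar w)=(w^{t+1}-\bar w)-(I-B)(w^t-\bar w)$$
gives $\|a^t-\bar w\|<r$ for all $t$. The constraint is never active, so the orbit is a bounded affine orbit. This forces $w^0$ into the null set found above. ∎

### B.2 Proof of Property 2

In this section $c$ and $C$ are universal. Put
$$\rho=1-b/2,\qquad\tilde A=(I-B)/\rho,\qquad R(z)=(I-z\tilde A)^{-1},\qquad\hat\Sigma=X^\top X/n.$$
The spectrum of $\tilde A$ lies in $[0,\rho]$, and $I-\tilde A$ has condition number $2\kappa-1$.

**Lemma 4.** For each $|z|=1$ there is a real $\nu$ such that $Q=R(z)-i\nu I$ satisfies
$$\operatorname{Re}\langle Qv,v\rangle\ge\max\Big\{\frac{\|v\|^2}2,\ \frac{\|Qv\|\|v\|}{\sqrt{2\kappa}}\Big\}\qquad\text{for all }v\in\mathbb C^d.$$

*Proof.* Let $q(\lambda)=1/(1-z\lambda)$ for $0\le\lambda<1$. Then
$$\operatorname{Re}q=\frac{1-\lambda\operatorname{Re}z}{|1-z\lambda|^2}\ge\frac12,\qquad\frac{|q'|}{\operatorname{Re}q}=\frac1{1-\lambda\operatorname{Re}z}\le\frac1{1-\lambda}.$$
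The first inequality gives the first bound for every $\nu$.

The second shows that $q$ maps the spectral interval of $\tilde A$ to a curve of length at most $\log(2\kappa)$ in the hyperbolic metric of the right half-plane. Let $\nu_0+i\nu$ be the midpoint of this curve. Every eigenvalue $\mu$ of $Q$ is within hyperbolic distance $\frac12\log(2\kappa)$ of $\nu_0$, so
$$\frac{|\mu|^2+\nu_0^2}{2\nu_0\operatorname{Re}\mu}=\cosh\operatorname{dist}(\mu,\nu_0)\le\sqrt{2\kappa}.$$
Summing in an orthonormal eigenbasis of $\tilde A$ gives
$$2\nu_0\|Qv\|\|v\|\le\|Qv\|^2+\nu_0^2\|v\|^2\le2\nu_0\sqrt{2\kappa}\operatorname{Re}\langle Qv,v\rangle.\qquad∎$$

**Positivity on the proxy.** Let $\Pi_E$ denote orthogonal projection onto $E$. For a fixed real subspace $E$ of dimension at most $3k$, (G2) and $n\ge C\kappa k$ give
$$\|\Pi_E(\hat\Sigma-I)\Pi_E\|\le\frac1{2\sqrt{2\kappa}}\tag{10}$$
except with probability $2e^{-cn/\kappa}$.

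Fix $|z|=1$ and take $E=U+(\operatorname{Re}R(z))U+(\operatorname{Im}R(z))U$. For $v$ in the complexification $U_{\mathbb C}$, Lemma 4 and (10) give
$$\operatorname{Re}\langle\hat\Sigma R(z)v,v\rangle=\operatorname{Re}\langle\hat\Sigma Qv,v\rangle\ge\tfrac12\operatorname{Re}\langle Qv,v\rangle\ge\tfrac14\|v\|^2.$$

The map $z\mapsto\Pi_U\hat\Sigma R(z)\Pi_U$ has Lipschitz constant at most $\sum_jj\|\Pi_U\hat\Sigma\tilde A^j\Pi_U\|$. By (G2) and Cauchy–Schwarz, $\mathbb E\big[\|X\Pi_U\|\|X\tilde A^j\Pi_U\|\big]\le Cn\rho^j$. The Lipschitz constant therefore has expectation at most $C/b^2$, and it is at most $C/(b^2\delta)$ with probability at least $1-\delta/2$.

Take a union bound over a net of the circle with $O(1/(b^2\delta))$ points, and include the subspace $U+V$. With probability at least $1-\delta$, inequality (10) holds for $E=U+V$, and
$$\operatorname{Re}\langle\hat\Sigma R(z)v,v\rangle\ge\tfrac18\|v\|^2\qquad(|z|=1,\ v\in U_{\mathbb C}).\tag{11}$$
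We work on this event, which does not depend on $y$.

**Convergence.** The objective in (1) is strictly convex on $P$, so $w^t\mapsto a^t$ is continuous and maps $P$ into $P$. Brouwer's theorem gives a fixed point $\hat w$ of this map, which is a fixed point of (1).

The first-order conditions at $a^t$ and at $\hat w$ imply
$$\langle Xw^{t+1}-y,XB(\hat w-a^t)\rangle\ge0,\qquad\langle X\hat w-y,XB(a^t-\hat w)\rangle\ge0.$$
Set $e_t=\rho^{-t}(w^t-\hat w)$ and $v_t=\rho^{-t-1}B(a^t-\hat w)\in U$. Equation (1) and the sum of the two conditions give
$$e_{t+1}=\tilde Ae_t+v_t,\qquad\langle\hat\Sigma e_{t+1},v_t\rangle\le0.$$
Apply (11) to $v=\sum_{t\le T}v_tz^t$ and average over the circle. By Parseval's identity,
$$\frac18\sum_{t\le T}\|v_t\|^2\le\sum_{t\le T}\big\langle\hat\Sigma(e_{t+1}-\tilde A^{t+1}e_0),v_t\big\rangle\le\|\hat\Sigma\|\|e_0\|\sum_{t\le T}\rho^{t+1}\|v_t\|.$$
Cauchy–Schwarz yields $\big(\sum_t\|v_t\|^2\big)^{1/2}\le8\|\hat\Sigma\|\|e_0\|/\sqrt{1-\rho^2}$. Applying it again in the recursion for $e_t$ gives
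$$\sup_t\|e_t\|\le\Big(1+\frac{8\|\hat\Sigma\|}{1-\rho^2}\Big)\|e_0\|.$$
This is the claimed rate. Since every orbit converges to $\hat w$, the fixed point is unique.

**Risk.** By Assumption 1, $0\in P$. The first-order condition at $\hat w$ therefore gives $\langle X\hat w,XB\hat w\rangle\le\sigma\langle\xi,XB\hat w\rangle$. By Kantorovich's inequality and (10) on $U+V$,
$$\frac n{2\sqrt\kappa}\|\hat w\|\|B\hat w\|\le\langle X\hat w,XB\hat w\rangle\le\sigma\sqrt{2n}\,\|\Pi_{XU}\xi\|\,\|B\hat w\|.$$
Hence $\|\hat w\|^2\le8\kappa\sigma^2\|\Pi_{XU}\xi\|^2/n$. Since $\mathbb E_\xi\|\Pi_{XU}\xi\|^2=k$, the risk bound follows. ∎
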